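# The Answers Computed by Hereditary Harrop Programs with Classical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme *HH*($\mathcal C$) combines constraint logic programming (*CLP*) with hereditary Harrop formulas. We ask which families of constraints can be the computed answers of a goal, and we settle the question for every constraint system given by a classical first-order theory whose models have at least two elements. Up to equivalence, these families are exactly the satisfiable parts of recursively enumerable (r.e.) sets of constraints with finitely many symbols and free variables. One non-Horn clause, assuming facts of one unary predicate, is enough, and the program does not depend on the theory.

When all global and local clauses are closed, there is a dichotomy. If the theory has finitely many inequivalent unnested $k$-variable formulas for each $k$ and each finite subsignature, all families are finite. Otherwise every r.e. set of such formulas can be realized. Over a decidable theory, solvability of these goals is therefore either decidable or $\Sigma^0_1$-complete, whereas for ordinary *CLP*, with infinite signatures allowed, every r.e. Turing degree occurs. For decidable theories in a finite signature, we also determine when local clauses can be compiled away.

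**Keywords:** constraint systems, hereditary Harrop formulas, computed answers, expressive completeness, finite variable logic.

## 1 Introduction

Horn clauses with function symbols define all r.e. relations on the natural numbers (Andréka and Németi, 1978). Turing completeness therefore says little about what is gained by extending them. Two extensions have been particularly influential. Constraint Logic Programming (Jaffar and Lassez, 1987) computes over a given constraint system and returns constraints as answers. Hereditary Harrop formulas (Miller et al., 1991) admit universal quantifiers and implications in goals, so that a computation can create local names and local clauses.

Leach, Nieva and Rodríguez-Artalejo (2001), cited below as [LNR], merged the two in the scheme *HH*($\mathcal C$). Their completeness theorem states that each correct answer entails a *single* computed answer. In the model-theoretic semantics of *CLP*, a disjunction of computed answers may be needed (Maher, 1987). The reason for the difference is that proofs in *HH*($\mathcal C$) cannot split into cases according to the values of variables. Consequently the meaning of a goal is a *family* of constraints, which carries more information than the union of their solution sets.

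This paper asks the converse of that completeness theorem: which families of constraints are computed by some program? For instance, let the constraint language have just one binary relation symbol $E$, and let

$$\Phi=\{\text{``the $E$-distance from $x_1$ to $x_2$ is exactly $p$''}\mid p\text{ prime}\}.$$

There are no terms with which to count, and the domain may be finite. Is there a goal whose answers are precisely the satisfiable members of $\Phi$, whatever the theory of $E$?

We work with constraint systems given by classical first-order theories whose models have at least two elements. Our results are the following.

1. **Expressive completeness** (Theorem 4.3). Every r.e. set of constraints with finitely many symbols and free variables is realized, and nothing else is. In particular, the question above has a positive answer. The construction gives a normal form with a single non-Horn clause.
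2. **A dichotomy** (Theorem 5.4). Suppose that all global and local clauses are closed. Depending only on the theory, either all answer families are finite, or every r.e. set of unnested constraints in finitely many variables and symbols is realized. For decidable theories, this is also the exact boundary of decidability for the fragment.
3. **Elimination of local clauses** (Corollary 5.5). For decidable theories in a finite signature, we characterize when local clauses can be removed without changing the answers, and when an algorithm can do it. Such an algorithm exists over the real numbers, but not over the Booleans.
4. **No dichotomy for *CLP*** (Theorem 5.6). Without universal goals, solvability over a decidable theory in an infinite signature can have any r.e. Turing degree.

From a technical point of view, the first two results turn the absence of case analysis into a programming tool. It provides unboundedly many names over a two-element domain. It also lets a clause inspect one answer of a subgoal at many points, so that constraints become data.

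Section 2 illustrates these two effects. Section 3 recalls the scheme and describes its answers syntactically. Section 4 proves expressive completeness, and Section 5 studies programs with closed clauses. Related work is discussed in Section 6. Three routine proofs are given in the Appendix.

## 2 Examples

We write $\approx$ for equality in constraints, and $A\Leftarrow G$ for the universal closure of $G\Rightarrow A$.

**Example 2.1 (Names over two elements).** Let the theory say that there are exactly two elements. The goal

$$\forall y_1\forall y_2\forall y_3\,(y_1\approx y_2\vee y_1\approx y_3\vee y_2\approx y_3)$$

is classically true. It has no answer, because a resolution must commit to one disjunct. Thus any number of universal variables behave as distinct names.

Existential witnesses, in contrast, may be defined by cases. The goal

$$\exists a\forall s\forall y_1\forall y_2\exists d\,\big((s\approx a\Rightarrow d\approx y_1)\wedge(\neg s\approx a\Rightarrow d\approx y_2)\big)$$

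succeeds, and the single variable $d$ records both names. $\Box$

**Example 2.2 (Reading one answer twice).** Consider the clauses

$$r(w,t,a)\Leftarrow(t\approx a\Leftrightarrow\psi_i(w)),\qquad 1\le i\le m.$$

The goal $\exists a\exists b\,(\neg a\approx b\wedge r(x,a,a)\wedge r(y,b,a))$ computes the satisfiable constraints $\psi_i(x)\wedge\neg\psi_j(y)$, with $i$ and $j$ chosen independently. Now take

$$\exists a\forall w\exists t\,\big(r(w,t,a)\wedge(w\approx x\Rightarrow t\approx a)\wedge(w\approx y\Rightarrow\neg t\approx a)\big).$$

One resolution of $r$ must serve for all $w$. The answers are therefore the satisfiable constraints $\psi_i(x)\wedge\neg\psi_i(y)$. The goal has used the same answer twice, once under a negation. $\Box$

## 3 Computed Answers and Unfoldings

**Definition 3.1.** A *classical constraint system* $\mathcal C$ is given by a computable signature and a consistent first-order theory $T$ with $T\models\exists u\exists v\,\neg u\approx v$. Its constraints are all first-order formulas, and $\Gamma\vdash_{\mathcal C}C$ means $T\cup\Gamma\models C$. It is *effective* if the set of consequences of $T$ is decidable.

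All constraint systems below are classical in this sense. This includes the three main examples of [LNR]: the reals $\mathcal R$, feature trees, and the Herbrand system with at least two constructors. Constraints are written with $\top,\bot,\wedge,\Rightarrow,\exists,\forall$, the other connectives being abbreviations. The symbol $\vee$ is reserved for goals.

*Equivalence* of constraints means equivalence modulo $T$, unless we say *logical* equivalence. As in [LNR], a constraint is *satisfiable* if $T$ entails its existential closure. For incomplete $T$, this is stronger than consistency.

Clauses and goals are built from constraints $C$ and atoms $A$, whose predicates lie outside the signature of $\mathcal C$:

$$D::=A\mid D\wedge D\mid G\Rightarrow A\mid\forall xD,$$
$$G::=A\mid C\mid G\wedge G\mid G\vee G\mid D\Rightarrow G\mid C\Rightarrow G\mid\exists xG\mid\forall xG.$$

A program $\Delta$ is a finite set of clauses. Splitting conjunctions and writing $A$ as $\top\Rightarrow A$ gives a set $elab(\Delta)$ of clauses $\forall\bar z(G'\Rightarrow A')$. A *resolvent* of an atom $A$ in $\Delta$ is a goal $\exists\bar z(A'\approx A\wedge G')$ obtained from such a clause. Here $\bar z$ is renamed apart, $A'$ has the predicate of $A$, and $A'\approx A$ equates the arguments.

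We recall the goal solving procedure of [LNR, Section 5]. A state $\Pi[S\,\Box\,\mathcal G]$ has a quantifier prefix $\Pi$, a constraint $S$ and a multiset $\mathcal G$ of triples $\langle\Delta,C,G\rangle$. A step selects a triple and acts according to its goal:

- $G_1\wedge G_2$ produces two triples, and $G_1\vee G_2$ is replaced by one disjunct.
- $D\Rightarrow G'$ is replaced by $G'$, and $D$ is added to $\Delta$.
- $C'\Rightarrow G'$ is replaced by $G'$, and $C'$ is conjoined to $C$.
- $QxG'$ is replaced by $G'[w/x]$ for a new $w$, and $Qw$ is appended to $\Pi$.
- An atom is replaced by a resolvent.
- For a constraint $C'$, the triple is deleted and $S$ becomes $S'=S\wedge(C\Rightarrow C')$, provided $\Pi S'$ is satisfiable.

If $[\top\,\Box\,\langle\Delta,\top,G\rangle]$ leads to $\Pi[S\,\Box\,\emptyset]$, then $\Pi S$ is a *computed answer*, or simply an *answer*. A satisfiable $R$ is a *correct answer* if $G$ is provable from $\Delta$ and $R$ in the calculus of [LNR]. This holds iff $R$ entails a computed answer [LNR, Lemma 4.9 and Theorems 5.3 and 5.5].

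**Definition 3.2.** A *query* is a pair $(\Delta,G)$. Its free variables are taken among $x_1,x_2,\dots$. It *realizes* a set $\Phi$ of constraints if its answers are, up to equivalence, exactly the satisfiable members of $\Phi$. Two queries are *equivalent* if they have the same answers up to equivalence.

It is convenient to describe answers without reference to the theory.

**Definition 3.3.** The sets $U(\Delta,G)$ of *unfoldings* are the least sets such that:

- $C\in U(\Delta,C)$.
- If $\varphi_i\in U(\Delta,G_i)$ for $i=1,2$, then $\varphi_1\wedge\varphi_2\in U(\Delta,G_1\wedge G_2)$.
- $U(\Delta,G_i)\subseteq U(\Delta,G_1\vee G_2)$ for $i=1,2$.
- $U(\Delta\cup\{D\},G)\subseteq U(\Delta,D\Rightarrow G)$.
- If $\varphi\in U(\Delta,G)$, then $(C\Rightarrow\varphi)\in U(\Delta,C\Rightarrow G)$.
- If $w$ is new and $\varphi\in U(\Delta,G[w/x])$, then $Qw\,\varphi\in U(\Delta,QxG)$.
- $U(\Delta,G)\subseteq U(\Delta,A)$ for each resolvent $G$ of $A$ in $\Delta$.

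The set $U(\Delta,G)$ is r.e., uniformly in the query, and uses only the symbols and free variables of the query.

**Lemma 3.1.** *Every query $(\Delta,G)$ realizes $U(\Delta,G)$.*

*Proof.* See the Appendix. $\Box$

We also need the following classical result.

**Lemma 3.2** (Andréka and Németi, 1978; Šebelík and Štěpánek, 1982). *From indices of finitely many r.e. relations on $\mathbb N$, one can compute a pure Horn program over zero and successor in whose least Herbrand model designated predicates denote these relations.*

## 4 Expressive Completeness

Fix a finite signature $\Sigma_0$, variables $\bar x=x_1,\dots,x_n$, and an r.e. set $\Phi$ of $\Sigma_0$-formulas with free variables among $\bar x$. We construct a query that first builds a long alternating quantifier prefix. It then uses the universal variables of that prefix as numerals, in order to select a member of $\Phi$ and impose its matrix.

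### 4.1 The program

The first lemma reduces all matrices to conjunctions of finitely many kinds of constraint.

**Lemma 4.1.** *One can compute a number $r$ and a finite set $B$ of $\Sigma_0$-formulas $\beta(u_1,v_1,\dots,u_r,v_r)$, with further free variables among $\bar x,a$, having the following property. Write $\beta(\bar\imath)$ for $\beta(y_{i_1},z_{i_1},\dots,y_{i_r},z_{i_r})$. From any $\Sigma_0$-formula $\varphi(\bar x)$ one can compute $m$ and a conjunction $\mu_\varphi$ of formulas $\beta(\bar\imath)$, with $\beta\in B$ and $\bar\imath\in\{1,\dots,m\}^r$, such that*

$$\varphi\Leftrightarrow\forall y_1\exists z_1\cdots\forall y_m\exists z_m\,\mu_\varphi$$

*holds for all $\bar x,a$ in every structure with at least two elements.*

*Proof.* See the Appendix. $\Box$

Number the formulas $\varphi(\bar x)$ computably as $\varphi_0,\varphi_1,\dots$, and number the conjuncts of each $\mu_\varphi$ from $0$. The following relations are r.e.:

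- $in(e)$: the formula $\varphi_e$ belongs to $\Phi$.
- $end(e,j)$: the formula $\mu_{\varphi_e}$ has exactly $j$ conjuncts.
- $item_\beta(e,j,\bar\imath)$: conjunct number $j$ of $\mu_{\varphi_e}$ is $\beta(\bar\imath)$.

Take a Horn program for them by Lemma 3.2. Remove its function symbols, using new variables and body atoms $zero(u)$ and $succ(u,v)$. Then add $num(u)$ to the body of each clause, for every variable $u$ of that clause. Call the result $\Delta^0$.

Let $I_N$ be the least model of $\Delta^0$ when $num$, $zero$ and $succ$ denote $\{0,\dots,N\}$, $\{0\}$ and the successor relation on $\{0,\dots,N\}$. The models $I_N$ increase with $N$, and their union gives the intended relations.

Using variables $a,s_1,s_2$, define four exclusive and exhaustive cases:

$$\begin{aligned}
\tau_0&\equiv s_1\approx a\wedge s_2\approx a,&\tau_1&\equiv s_1\approx a\wedge\neg s_2\approx a,\\
\tau_2&\equiv\neg s_1\approx a\wedge s_2\approx a,&\tau_3&\equiv\neg s_1\approx a\wedge\neg s_2\approx a.
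\end{aligned}$$

Write $u\approx_tv$ for the constraint $\tau_t\Rightarrow u\approx v$, and put

$$\begin{aligned}
Name(y,c)&\equiv c\approx_0a\wedge c\approx_1y\wedge c\approx_2y\wedge c\approx_3y,\\
Link(u',u,d)&\equiv d\approx_0b\wedge d\approx_1u'\wedge d\approx_2u.
\end{aligned}$$

As in Example 2.1, a variable now acts as a record with four fields. Field 0 distinguishes names from links. A link stores two consecutive names in fields 1 and 2, and an arbitrary existential witness in field 3.

Let $p$ be a unary predicate. Every other predicate, including those of $\Delta^0$, receives the additional arguments $\bar x,a,b,s_1,s_2,o$. They are passed on unchanged, and we do not display them. The program $\Delta_\Phi$ consists of $\Delta^0$ and the following clauses, with one clause (8) for each $\beta\in B$:

$$\begin{array}{rl}
(1)&grow(u)\Leftarrow\forall y\exists c\exists d\,\big(Name(y,c)\wedge Link(u,c,d)\wedge(p(c)\Rightarrow(p(d)\Rightarrow grow(c)))\big)\\
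(2)&grow(u)\Leftarrow in(e)\wedge zero(j)\wedge run(e,j)\\
(3)&num(u)\Leftarrow p(u)\wedge u\approx_0a\\
(4)&zero(u)\Leftarrow u\approx o\\
(5)&cell(u',u,v)\Leftarrow num(u')\wedge num(u)\wedge p(v)\wedge Link(u',u,v)\\
(6)&succ(u',u)\Leftarrow cell(u',u,v)\\
(7)&run(e,j)\Leftarrow end(e,j)\\
(8)&run(e,j)\Leftarrow item_\beta(e,j,u_1,\dots,u_r)\wedge\bigwedge_{h=1}^r cell(u'_h,u_h,v_h)\\
&\qquad\qquad\wedge\,(\tau_3\Rightarrow\beta(u_1,v_1,\dots,u_r,v_r))\wedge succ(j,j')\wedge run(e,j').
\end{array}$$

The goal is

$$G_n\equiv\exists a\exists b\,\Big(\neg a\approx b\wedge\forall s_1\forall s_2\forall y\exists o\,\big(Name(y,o)\wedge(p(o)\Rightarrow grow(o))\big)\Big).$$

### 4.2 Its answers

An unfolding of $G_n$ uses clause (1) some number $N$ of times, and then clause (2). Rename $o$ as $c_0$, and set

$$\begin{aligned}
\Pi_N&=\exists a\exists b\,\forall s_1\forall s_2\,\forall y_0\exists c_0\,\forall y_1\exists c_1\exists d_1\cdots\forall y_N\exists c_N\exists d_N,\\
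K_N&=\neg a\approx b\wedge\bigwedge_{i=0}^N Name(y_i,c_i)\wedge\bigwedge_{i=1}^N Link(c_{i-1},c_i,d_i),\\
\Delta_N&=\Delta_\Phi\cup\{p(c_0),\dots,p(c_N),p(d_1),\dots,p(d_N)\}.
\end{aligned}$$

Eliminate the equations that pass arguments to clauses, and move the quantifiers outwards. Up to logical equivalence, the unfoldings of $G_n$ are then the formulas

$$\Pi_N(K_N\wedge\chi),\qquad\chi\in U\big(\Delta_N,\ \exists e\exists j\,(in(e)\wedge zero(j)\wedge run(e,j))\big).\tag{$\dagger$}$$

A *clash* is the formula $a\approx_0b$, or a formula $y_i\approx_ty_j$ with $i\ne j$ and $t\in\{1,2\}$. A formula *clashes* if its conjunction with $K_N$ logically implies some clash. This property is preserved by adding conjuncts, and by existentially quantifying variables that do not occur in $K_N$.

We say that an atom *yields* a set $Y$ of formulas if two conditions hold. Each of its unfoldings in $\Delta_N$ either clashes or is logically equivalent, under $K_N$, to a member of $Y$. Each member of $Y$ is so equivalent to some unfolding. In the next lemma, the displayed arguments are variables that do not occur in $K_N$ or $\bar x$.

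**Lemma 4.2.** *The following hold.*

1. *$num(u)$ yields the formulas $u\approx c_i$ with $0\le i\le N$, and $zero(u)$ yields $u\approx c_0$.*
2. *$cell(u',u,v)$ yields the formulas $u'\approx c_{i-1}\wedge u\approx c_i\wedge v\approx d_i$ with $1\le i\le N$. The atom $succ(u',u)$ yields the same formulas without the last conjunct.*
3. *If $P$ is defined in $\Delta^0$, then $P(u_1,\dots,u_q)$ yields the formulas $\bigwedge_hu_h\approx c_{i_h}$ with $P(i_1,\dots,i_q)\in I_N$.*
4. *Let $\mu^*_\varphi$ be $\mu_\varphi$ with each $y_i,z_i$ replaced by $c_i,d_i$. Every $\chi$ in $(\dagger)$ either clashes or is logically equivalent under $K_N$ to $\tau_3\Rightarrow\mu^*_\varphi$, for some $\varphi\in\Phi$ such that all indices in $\mu_\varphi$ are at most $N$. Each $\varphi\in\Phi$ arises in this way for all large $N$.*

*Proof.* 1. The atom $p(u)$ unfolds to some $u\approx c_i$ or $u\approx d_i$. In the first case, $u\approx_0a$ follows from $K_N$. In the second, $u\approx_0a$ and $K_N$ give the clash $a\approx_0b$. The claim about $zero$ is immediate.

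2\. Consider an unfolding of (5) that does not clash. By item 1 it selects $u'\approx c_j$ and $u\approx c_l$. If $p(v)$ selected some $c_i$, then $v\approx_0b$ would give $a\approx_0b$. So it selects some $d_i$. Now $Link(u',u,v)$ and $K_N$ imply $y_{i-1}\approx_1y_j$ and $y_i\approx_2y_l$. Hence $j=i-1$ and $l=i$. Conversely, with these choices $Link(u',u,v)$ follows from $K_N$. For $succ$, quantify $v$ existentially.

3\. We use induction on the derivation of an unfolding that does not clash. None of the unfoldings chosen for the body atoms clashes. By items 1 and 2 and the induction hypothesis, each of them equates its arguments with variables $c_i$ whose indices form a fact of $I_N$.

Every variable of the clause receives an index, because of the $num$ atoms. If some variable received two indices $i\ne j$, we would obtain $c_i\approx c_j$, and hence the clash $y_i\approx_1y_j$. The indices thus define a ground instance of the clause whose body holds in $I_N$. Eliminating the variables of the clause leaves the equations for its head. The converse follows by induction on derivations in $I_N$.

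4\. Induction on the number of uses of (8), with the same argument about indices, shows that an unfolding of $run(u,v)$ either clashes or is equivalent under $K_N$ to

$$u\approx c_e\wedge v\approx c_j\wedge(\tau_3\Rightarrow\nu).$$

Here $\nu$ consists of the conjuncts of $\mu^*_{\varphi_e}$ from number $j$ onwards, and all indices in $\nu$ are at most $N$. Indeed, clause (7) gives the empty conjunction. In clause (8), $item_\beta$ selects conjunct number $j$, and the $cell$ atoms pair each $c_i$ with $d_i$.

The atoms $in$ and $zero$ in $(\dagger)$ force $\varphi_e\in\Phi$ and $j=0$. Conversely, a given $\varphi_e\in\Phi$ needs finitely many numbers and finitely many facts about them. All of these are available in $I_N$ for large $N$. $\Box$

We can now prove the first main result.

**Theorem 4.3 (Expressive Completeness).** *Let $\Phi$ be an r.e. set of formulas over a finite signature $\Sigma_0$, with free variables among $x_1,\dots,x_n$. The query $(\Delta_\Phi,G_n)$, which is computable from $\Sigma_0$, $n$ and an index of $\Phi$, realizes $\Phi$ in every classical constraint system whose signature contains $\Sigma_0$. Conversely, every query realizes a set of this kind.*

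*Proof.* The converse is Lemma 3.1. For the direct part, we evaluate $(\dagger)$ in an arbitrary structure with at least two elements.

Suppose first that $\chi$ clashes. If $(\dagger)$ were true, there would be distinct $a,b$ for which some clash holds for all values of $s_1,s_2,y_0,\dots,y_N$. We can choose $s_1,s_2\in\{a,b\}$ to satisfy any given $\tau_t$. This refutes $a\approx_0b$. Taking also $y_i=a$ and $y_j=b$ refutes $y_i\approx_ty_j$. Hence $(\dagger)$ is false.

Suppose now that $\chi$ is equivalent under $K_N$ to $\tau_3\Rightarrow\mu^*_\varphi$. Fix distinct $a,b$ and any $s_1,s_2$.

- If $\tau_3$ fails, then $\tau_3\Rightarrow\mu^*_\varphi$ is true. The formula $K_N$ equates each $c_i$ and $d_i$ with one earlier variable, so the rest of $(\dagger)$ is true.
- If $\tau_3$ holds, then $K_N$ says that $c_i=y_i$ and leaves the $d_i$ unconstrained. The rest of $(\dagger)$ is therefore equivalent to $\forall y_1\exists z_1\cdots\forall y_N\exists z_N\,\mu_\varphi$. Up to vacuous quantifiers this is the formula of Lemma 4.1, so it is equivalent to $\varphi$.

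The second case occurs for $s_1=s_2=b$. Thus $(\dagger)$ is equivalent to $\varphi$.

By Lemma 4.2(4), every unfolding is equivalent to $\bot$ or to a member of $\Phi$, and every member of $\Phi$ occurs. Lemma 3.1 completes the proof. $\Box$

Applying the theorem to $\Phi=U(\Delta,G)$ gives a normal form for the whole language.

**Corollary 4.4.** *Every query can be effectively transformed into one whose goal is $G_n$ and whose program consists of clause (1) and Horn clauses with constraints. The two queries are equivalent in every classical constraint system containing their symbols.*

The theorem is informative even for finite domains.

**Corollary 4.5.**

1. *In every effective classical constraint system, the existence of an answer to a query is $\Sigma^0_1$-complete.*
2. *Consider finite structures with at least two elements, over a finite signature. An isomorphism-closed class $\mathcal K$ of them is r.e. iff there is a closed query that has an answer over $\mathrm{Th}(M)$ exactly when $M\in\mathcal K$.*

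*Proof.* In both parts, the upper bound follows by enumerating the unfoldings and testing them. For hardness in part 1, let $\Phi$ be $\{\top\}$ if a given machine halts, and empty otherwise. For part 2, let $\Phi$ consist of sentences describing the members of $\mathcal K$ up to isomorphism. $\Box$

## 5 Static Queries

The construction above assumes unary facts. We now determine what remains when local clauses cannot mention any variable.

**Definition 5.1.** A query $(\Delta,G)$ with $\Delta$ closed is:

- *static* if $D$ is closed in every subgoal $D\Rightarrow G'$ occurring in $\Delta$ or $G$;
- *$\forall$-Horn* if $G$ and all clause bodies are built from atoms and constraints by $\wedge,\exists,\forall$;
- *Horn* if they are built from atoms and constraints by $\wedge,\exists$.

The constraints are arbitrary in all three cases. Horn queries are those of *CLP*.

**Definition 5.2.** A formula is *unnested* if its atoms have the forms $\top$, $\bot$, $u\approx v$, $P(\bar v)$ or $f(\bar v)\approx u$, where $u,v,\bar v$ are variables and $f$ may be a constant. For a finite subsignature $\Sigma_0$, let $L_k(\Sigma_0)$ be the set of unnested $\Sigma_0$-formulas whose variables, free or bound, are among $x_1,\dots,x_k$. The system $\mathcal C$ is *locally finite* if every $L_k(\Sigma_0)$ is finite up to equivalence.

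The upper bounds are straightforward.

**Lemma 5.1.** *From a static query one can compute $k$ and a finite $\Sigma_0$ such that each unfolding can be effectively rewritten as a logically equivalent member of $L_k(\Sigma_0)$. If $\mathcal C$ is locally finite and effective, one can compute a finite list of all answers up to equivalence, uniformly in the query and a decision procedure for $T$.*

*Proof.* See the Appendix. $\Box$

### 5.1 Constraints as data

Fix $h$ and write $\bar w$ for $x_1,\dots,x_h$. Let $\mathcal A_h$ be the set of constraints with free variables among $\bar w$, modulo equivalence.

An *operation* is a first-order formula $\Psi(Z_1,\dots,Z_q)$, with free individual variables among $\bar w$, in which $h$-ary relation variables $Z_i$ may be applied to tuples of variables. The $Z_i$ may occur repeatedly and with either polarity. Substituting constraints for them defines a function $\mathcal A_h^q\to\mathcal A_h$. Operations are closed under composition, and constraints are operations with $q=0$.

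**Definition 5.3.** A *metaprogram* is a finite set of Horn clauses whose terms are built from variables and operations, such that every variable of a clause is itself an argument of some body atom. Its meaning is its least model over $\mathcal A_h$.

A metaprogram can copy, negate and quantify constraints, and it can test them for equivalence. The next lemma, which generalizes Example 2.2, shows that universal goals already provide all of this.

**Lemma 5.2.** *From a metaprogram with a unary predicate $out$, one can compute a $\forall$-Horn query realizing the set of constraints that satisfy $out$.*

*Proof.* In each clause, give every argument position of the body a variable of its own, and record the original terms by equations. Each original variable can be identified with one of these variables. The clause becomes

$$P(\Psi_1,\dots,\Psi_q)\Leftarrow P_1(\bar Z_1)\wedge\dots\wedge P_m(\bar Z_m)\wedge\text{equations},$$

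where the $Z_{ij}$ are distinct and are all the variables of the clause. An equation $\Psi=\Psi'$ holds in $\mathcal A_h$ iff $T$ entails the corresponding instance of $\forall\bar w(\Psi\Leftrightarrow\Psi')$. Let $\Theta$ be the conjunction of these sentences.

A *$P$-tree* consists of a clause for $P$ together with a $P_i$-tree for each body atom. Its *value* $\bar\psi$ and its *test* $\sigma$ are defined recursively. If the subtrees have values $\bar\psi_i$ and tests $\sigma_i$, then

$$\psi_j=\Psi_j[\bar\psi_1/\bar Z_1,\dots,\bar\psi_m/\bar Z_m],\qquad
\sigma=\Theta[\bar\psi_1/\bar Z_1,\dots,\bar\psi_m/\bar Z_m]\wedge\bigwedge_i\sigma_i.$$

The test is a sentence. The tuples satisfying $P$ in the least model are exactly the values of the $P$-trees with $T\models\sigma$.

We now translate the clause. Take new variables $a,t_1,\dots,t_q$, and put the formula

$$\Theta\wedge\bigwedge_j(t_j\approx a\Leftrightarrow\Psi_j)$$

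in prenex form $\bar Q\bar y\,\theta$. For each atom $Z_{ij}(\bar z)$ of $\theta$ take a new variable $g_{ij\bar z}$. Let $\theta'$ be the constraint obtained by replacing each such atom by $g_{ij\bar z}\approx a$. The translation is

$$\hat P(\bar w,\bar t,a)\Leftarrow\bar Q\bar y\,\exists\bar g\,(\theta'\wedge H_1\wedge\dots\wedge H_m),$$

where

$$H_i\equiv\forall\bar w'\exists\bar t'\Big(\hat P_i(\bar w',\bar t',a)\wedge\bigwedge_{Z_{ij}(\bar z)\text{ in }\theta}\big(\bar w'\approx\bar z\Rightarrow(t'_j\approx a\Leftrightarrow g_{ij\bar z}\approx a)\big)\Big).$$

Each body atom of the original clause gives rise to exactly one call. So derivations of unfoldings of $\hat P(\bar w,\bar t,a)$ correspond to $P$-trees. We claim that the unfolding for a tree with value $\bar\psi$ and test $\sigma$ is equivalent to

$$\sigma\wedge\bigwedge_j(t_j\approx a\Leftrightarrow\psi_j(\bar w)).$$

Assume the claim for the subtrees. Every model has an element other than $a$, so the formulas $t'_j\approx a$ can be given arbitrary truth values. Hence the unfolding of $H_i$ is equivalent to

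$$\sigma_i\wedge\bigwedge_{Z_{ij}(\bar z)\text{ in }\theta}\big(g_{ij\bar z}\approx a\Leftrightarrow\psi_{ij}(\bar z)\big).$$

For the same reason, suitable $\bar g$ always exist. Eliminating them turns $\theta'$ into $\theta$ with the $\psi_{ij}$ substituted for the $Z_{ij}$. The sentences $\sigma_i$ move out of the prefix $\bar Q\bar y$, and the claim follows.

The unfoldings of the goal $\exists a\,\widehat{out}(\bar w,a,a)$ are therefore equivalent to the formulas $\sigma\wedge\psi$, one for each $out$-tree. Such a formula is satisfiable iff $T\models\sigma$ and $\psi$ is satisfiable. In that case it is equivalent to $\psi$. Now apply Lemma 3.1. $\Box$

To compute with a metaprogram we need numerals. The next lemma extracts them from any failure of local finiteness. It uses the back-and-forth analysis of $k$-variable logic (Barwise, 1977; Immerman, 1982).

**Lemma 5.3.** *Suppose that $\mathcal C$ is not locally finite. For all large $h$ there are $\varepsilon_0\in\mathcal A_h$ and a unary operation $F$ such that the elements $\varepsilon_i=F^i(\varepsilon_0)$ are pairwise distinct.*

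*Proof.* Let $L=L_k(\Sigma_0)$ be infinite up to equivalence, and let $h\ge2k$. Denote the first $2k$ variables by $\bar u,\bar v$, and suppress the others. Let $\alpha$ range over the finitely many atoms of $L$, and put

$$\varepsilon_0=\bigwedge_\alpha(\alpha(\bar u)\Leftrightarrow\alpha(\bar v)),$$
$$F(Z)=Z(\bar u,\bar v)\wedge\bigwedge_{j=1}^k\big(\forall u_j\exists v_j\,Z(\bar u,\bar v)\wedge\forall v_j\exists u_j\,Z(\bar u,\bar v)\big).$$

Let $L^i$ be a finite set representing, up to logical equivalence, the formulas of $L$ with quantifier rank at most $i$. In every structure, $\varepsilon_i(\bar u,\bar v)$ says that $\bar u$ and $\bar v$ satisfy the same members of $L^i$. This follows by induction on $i$. Each $\varepsilon_i$-class is defined by a member of $L^i$, and $F(\varepsilon_i)$ says that the two tuples lie in the same class and reach the same classes by changing any given coordinate.

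Since $\varepsilon_{i+1}$ implies $\varepsilon_i$, a repetition in the sequence would give some $i$ with $\varepsilon_i$ equivalent to $\varepsilon_{i+1}$. Suppose that this happens. In each $M\models T$, every member of $L^{i+1}$ then defines a union of $\varepsilon_i$-classes. So there is a map $f_M:L^{i+1}\to L^i$ sending each formula to one equivalent to it in $M$.

For any map $f:L^{i+1}\to L^i$ and any $\varphi\in L$, define $\varphi^f\in L^i$ by recursion on $\varphi$. At atoms and connectives, take representatives in $L^i$. For $Qx_j\psi$, apply $f$ to the representative of $Qx_j\,\psi^f$ in $L^{i+1}$. By induction, $\varphi$ and $\varphi^{f_M}$ are equivalent in $M$.

Thus $\varphi$ is determined modulo $T$ by the tuple $(\varphi^f)_f$. There are finitely many such tuples, which contradicts the choice of $L$. $\Box$

### 5.2 The dichotomy

The last two lemmas show that the upper bound of Lemma 5.1 is attained as soon as local finiteness fails.

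**Theorem 5.4 (Dichotomy).** *Let $\mathcal C$ be a classical constraint system.*

1. *If $\mathcal C$ is locally finite, every static query realizes a finite set, and every finite set is realized by a Horn query.*
2. *Otherwise, every static query realizes an r.e. subset of some $L_k(\Sigma_0)$, and every such subset is realized by a $\forall$-Horn query. This query is computable from $k$, $\Sigma_0$ and an index of the subset.*

*If $\mathcal C$ is effective, the existence of an answer to a static query is decidable in case 1, and so is the correctness of a given answer. In case 2, the existence of an answer is $\Sigma^0_1$-complete, already for $\forall$-Horn queries.*

*Proof.* The upper bounds and the decidability claims follow from Lemmas 3.1 and 5.1. A finite set $\Phi$ is realized by the goal $q(\bar x)$ with the clauses $q(\bar x)\Leftarrow\varphi$, for $\varphi\in\Phi$.

Suppose that $\mathcal C$ is not locally finite, and let $\Phi\subseteq L_k(\Sigma_0)$ be r.e. Choose $h\ge k$, $\varepsilon_0$ and $F$ by Lemma 5.3. Number $L_k(\Sigma_0)$ computably and without repetitions as $\varphi_0,\varphi_1,\dots$. Consider the following finitely many r.e. relations:

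- $in(e)$: $\varphi_e\in\Phi$.
- $atom_\alpha(e)$: $\varphi_e$ is the atom $\alpha$.
- $op_\circ(e,e_1,e_2)$: $\varphi_e$ is $\varphi_{e_1}\circ\varphi_{e_2}$, for $\circ\in\{\wedge,\Rightarrow\}$.
- $op_{Q,j}(e,e_1)$: $\varphi_e$ is $Qx_j\,\varphi_{e_1}$, for $Q\in\{\exists,\forall\}$ and $j\le k$.

Take a Horn program for them by Lemma 3.2. Add $nat(V)$ to each body, for every variable $V$ of the clause, and add the usual two clauses for $nat$. Reading zero as $\varepsilon_0$ and successor as $F$ gives a metaprogram. Since the $\varepsilon_i$ are distinct, its least model is a copy of the original one, with $\varepsilon_i$ in place of $i$. Extend it by

$$\begin{aligned}
val(E,\alpha)&\Leftarrow atom_\alpha(E),\\
val(E,Z_1\circ Z_2)&\Leftarrow op_\circ(E,E_1,E_2)\wedge val(E_1,Z_1)\wedge val(E_2,Z_2),\\
val(E,Qx_j\,Z)&\Leftarrow op_{Q,j}(E,E_1)\wedge val(E_1,Z),\\
out(Z)&\Leftarrow in(E)\wedge val(E,Z).
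\end{aligned}$$

By induction, $val$ holds exactly of the pairs $(\varepsilon_e,\varphi_e)$. Hence $out$ holds exactly of the members of $\Phi$, and Lemma 5.2 gives the required query. Variables of $\bar w$ that are free in no member of $\Phi$ may be existentially quantified in the goal. Hardness follows as in Corollary 4.5. $\Box$

### 5.3 Eliminating local clauses

Comparing Theorems 4.3 and 5.4 tells us when local clauses add answer families.

**Definition 5.4.** A system with finite signature $\Sigma$ has *finite width* if, for each $n$, there is $k(n)\ge n$ such that every constraint with free variables among $x_1,\dots,x_n$ is equivalent to a member of $L_{k(n)}(\Sigma)$.

**Corollary 5.5.** *Let $\mathcal C$ be an effective classical constraint system with finite signature $\Sigma$.*

1. *Every query is equivalent to a static one iff $\mathcal C$ has finite width.*
2. *An algorithm finds such a static query for every query iff $\mathcal C$ has finite width with a computable bound $k(n)$ and is not locally finite.*

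*In both cases the static query can be taken $\forall$-Horn.*

*Proof.* For necessity, let $\Phi_n$ consist of all formulas $x_{n+1}\approx x_{n+2}\Leftrightarrow\varphi(x_1,\dots,x_n)$. They are all satisfiable, and Theorem 4.3 gives a query realizing them. If it has a static equivalent, Lemma 5.1 gives $k\ge n+2$ such that each member of $\Phi_n$ is equivalent to some $\varphi'\in L_k(\Sigma)$. The corresponding $\varphi$ is equivalent to

$$\exists x_{n+1}\exists x_{n+2}\,(x_{n+1}\approx x_{n+2}\wedge\varphi'),$$

which also lies in $L_k(\Sigma)$. If the static equivalent is found by an algorithm, then $k$ is computable from $n$. In that case $\mathcal C$ cannot be locally finite, since Theorem 5.4 would then contradict Corollary 4.5(1).

For sufficiency, take a query with free variables among $x_1,\dots,x_n$. Let $\Phi$ be the set of members of $L_{k(n)}(\Sigma)$, with free variables among these, that are equivalent to one of its unfoldings. Every unfolding has such an equivalent, since superfluous free variables can be quantified away. The set $\Phi$ is r.e., and the query realizes it. Theorem 5.4 gives a $\forall$-Horn query realizing $\Phi$. Under the hypotheses of part 2, all these steps are effective. $\Box$

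**Example 5.1.** All three possibilities occur.

(a) The system $\mathcal R$ has quantifier elimination, and a polynomial in $n$ variables can be evaluated by an unnested formula that reuses three further variables. So we can take $k(n)=n+3$. The constraints $x_1\approx1+\dots+1$ then show that $\mathcal R$ is not locally finite. Local clauses can therefore be compiled away.

(b) The theory of a finite structure with at least two elements has finitely many inequivalent formulas in $n$ free variables, for each $n$. So does the theory of $(\mathbb Q,<)$. In these systems every query has a static equivalent, but no algorithm finds it.

(c) Let the signature be empty, with the single axiom $\exists u\exists v\,\neg u\approx v$. Tuples with the same equality pattern are related by a permutation of the domain. Thus $\varepsilon_0$ and $\varepsilon_1$ are equivalent for every $k$, and the proof of Lemma 5.3 shows that the system is locally finite. The sentences "there are at least $j$ elements", for $j\ge2$, are pairwise inequivalent, so its width is not finite. Some queries have no static equivalent. In particular, the unary assumptions in Theorem 4.3 cannot be replaced by closed ones. $\Box$

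### 5.4 Horn queries

One might suspect that Theorem 5.4 is already true of *CLP*, since constraints can contain universal quantifiers anyway. The next theorem shows that it is not.

**Theorem 5.6.** *For every r.e. set $W\subseteq\mathbb N$ there is an effective classical constraint system, with an infinite signature and a complete theory, in which the existence of an answer is Turing equivalent to $W$ for Horn queries and $\Sigma^0_1$-complete for $\forall$-Horn queries.*

*Proof.* By a *space* we mean a metric space with distances in $\mathbb N\cup\{\infty\}$. For $\delta\ge1$, a *$\delta$-space* is one in which no finite distance exceeds $\delta$. Finite spaces amalgamate by taking shortest paths. Finite $\delta$-spaces amalgamate by then truncating finite distances at $\delta$.

Let $M$ and $M_\delta$ be the respective Fraïssé limits (see Hodges, 1993), with relations $dist_i(x,y)$ expressing $d(x,y)=i$ for finite $i$. The space $M$ embeds every countable space. Expand it by constants $a_e,b_e$, for $e\in\mathbb N$, as follows. If $e$ enters $W$ at stage $t\ge1$, then $d(a_e,b_e)=t$. If $e\notin W$, then $d(a_e,b_e)=\infty$. Constants with different indices are at distance $\infty$. Let $T$ be the theory of the expanded structure.

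*The theory is decidable.* We eliminate quantifiers effectively. It suffices to eliminate $\exists y$ from conditions

$$\bigwedge_{j\in J}d(y,x_j)=r_j\ \wedge\ \bigwedge_{l\notin J}d(y,x_l)>\delta,\qquad r_j\le\delta,$$

where the finitely many $x_j,x_l$ are variables or constants. By the triangle inequality, the existence of $y$ implies

$$|r_i-r_j|\le d(x_i,x_j)\le r_i+r_j\quad\text{and}\quad r_j+d(x_j,x_l)>\delta$$

for all $i,j\in J$ and $l\notin J$. These conditions are quantifier-free. Conversely, assume them and consider the Katětov extension $f(x)=\min_{j\in J}(r_j+d(x_j,x))$, with $\min\emptyset=\infty$. It has the required values, and it satisfies

$$f(x)\le f(x')+d(x,x'),\qquad d(x,x')\le f(x)+f(x').$$

So some point of $M$ has these distances from the given points. Finally, atomic sentences are decidable, since $dist_i(a_e,b_e)$ can be checked by enumerating $W$ for $i$ stages.

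*The lower bounds.* In $M$, the distance is the length of a shortest $dist_1$-path. The pairwise inequivalent conditions $d(x_1,x_2)\le i$ are therefore expressible in $L_3(\{dist_1\})$. So the system is not locally finite, and Theorem 5.4 gives the claim about $\forall$-Horn queries. Moreover, with the Horn clauses

$$path(x,x),\qquad path(x,z)\Leftarrow dist_1(x,y)\wedge path(y,z),$$

both universally closed, the goal $path(a_e,b_e)$ has an answer iff $e\in W$.

*The upper bound.* Given a Horn query, make its constraints quantifier-free. Its unfoldings are then logically equivalent to existential formulas. With an oracle for $W$, compute the distances between the constants that occur in the query. Choose $\delta\ge1$ larger than each of these distances that is finite, and larger than every $i$ for which $dist_i$ occurs. Interpret these constants in $M_\delta$ at the same distances.

An unfolding is satisfiable in $M$ iff it is satisfiable in $M_\delta$. Indeed, take a finite subspace of $M$ containing these constants, and truncate its finite distances at $\delta$. This preserves $dist_i$ and its negation for all $i<\delta$, and the result embeds in $M_\delta$ over the constants. Conversely, every finite subspace of $M_\delta$ containing the constants embeds in $M$ over them.

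The theory of $M_\delta$ with these constants is axiomatized by the metric axioms, the one-point extension axioms and the distances between the constants. These axioms are computable from our data and have a unique countable model. The theory is therefore uniformly decidable, and it is locally finite by the Ryll-Nardzewski theorem. Lemma 5.1 now decides whether the query has an answer. $\Box$

## 6 Conclusions and Future Work

For classical constraint systems with at least two elements, we have determined the answer families of *HH*($\mathcal C$) and of its static fragment. The full language meets the obvious upper bound, uniformly in the theory. The static fragment either computes only finite families or meets the corresponding bound for finitely many variables.

As far as we know, these questions have not been studied before. Later work on the scheme provides declarative semantics (García-Díaz and Nieva, 2004; Lipton and Nieva, 2007) and a database language with negation (Nieva et al., 2008). Taking computed answers as the observable behaviour of a *CLP* program goes back to Gabbrielli and Levi (1991), and our unfoldings are in that spirit. Sufficient conditions for termination or decidability are known for various constraint domains (Kanellakis et al., 1995; Arias and Carro, 2020; Cathcart Burn et al., 2021). For full first-order constraints and universal goals, Theorem 5.4 gives a condition that is also necessary.

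Several ingredients have precedents. Bonner, McCarty and Vadaparty (1989) used universal goals as a source of new constants in function-free programs. Intuitionistic provability is known to be undecidable with unary predicates only (see Schubert et al., 2016). Languages complete for computable queries on finite structures go back to Chandra and Harel (1980), and Kuusisto (2014) captures the r.e. classes with an operator that enlarges the domain. Theorem 4.3 prescribes the answer constraints themselves, over arbitrary theories, while all quantifiers range over the given domain.

Merging several occurrences of a formula into one by a universal quantifier, as in Lemma 5.2, is a familiar way to abbreviate formulas (Ferrante and Rackoff, 1979). Here it forces those occurrences to share a derivation. The closest relatives of Lemma 5.3 concern classes of finite structures. There, unbounded inductions exist exactly when there are infinitely many $k$-variable types for some $k$ (Kolaitis and Vardi, 1992; Dawar et al., 1996), and fixed-point logic then interprets initial segments of arithmetic (Bhaskar and Kruckman, 2017). Our numerals are formulas rather than tuples of elements, which lets us treat incomplete theories and obtain exact answer families.

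Several questions remain. Our proofs use classical reasoning about constraints, so they do not cover the intuitionistic constraint systems that [LNR] also allows. We have no characterization of the answer families of Horn queries, and we do not know whether Theorem 5.6 holds with a finite signature. Finally, the translations pass through enumerations of formulas and make no claim to efficiency. A practical elimination of local clauses over $\mathcal R$ would be of interest.

## Appendix

### Proofs of results from Section 3

*Proof of Lemma 3.1.* Let a state $\Pi[S\,\Box\,\mathcal G]$ have the triples $\langle\Delta_i,C_i,G_i\rangle$. A *completion* of it is a formula

$$\Pi\Big(S\wedge\bigwedge_i(C_i\Rightarrow\varphi_i)\Big),\qquad\varphi_i\in U(\Delta_i,G_i).$$

The completions of the initial state are logically equivalent to the unfoldings of the query. The only completion of a final state is its answer.

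Each step of the procedure matches one clause of Definition 3.3, and the corresponding completions before and after the step are logically equivalent. For quantifiers, this is the classical equivalence of $\chi\wedge(C\Rightarrow Qw\,\varphi)$ with $Qw\,(\chi\wedge(C\Rightarrow\varphi))$, where $w$ is not free in $\chi$ or $C$. The other cases are propositional. Reading a resolution backwards, we find that its answer is logically equivalent to an unfolding. It is satisfiable by [LNR, Theorem 5.3].

Conversely, start from a satisfiable unfolding and make the choices prescribed by its derivation. Each step keeps a logically equivalent completion and decreases the total size of the derivations of the $\varphi_i$. The satisfiability test never fails, because a completion of $\Pi[S'\,\Box\,\mathcal G']$ implies $\Pi S'$. We therefore reach a final state with the required answer. $\Box$

### Proofs of results from Section 4

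*Proof of Lemma 4.1.* This is a Tseitin-style encoding. Let $r\ge3$ exceed all arities in $\Sigma_0$. Let $B$ consist of

$$v_1\approx u_1,\qquad v_1\approx a,\qquad v_1\approx x_i,\qquad v_1\approx f(v_2,\dots,v_{j+1}),$$
$$v_1\approx a\Leftrightarrow P(v_2,\dots,v_{j+1}),\qquad v_1\approx a\Leftrightarrow\neg(v_2\approx a\wedge v_3\approx a).$$

Here $i\le n$, while $f$ and $P$ range over the function and relation symbols of $\Sigma_0$, including $\approx$, and $j$ is their arity.

Write $\varphi$ as $Q_1z_1\cdots Q_qz_q\,\nu$, with $\nu$ built from equations and relational atoms by the connective "not both". Replace each $Q_iz_i$ by $\forall y_i\exists z_i$, and add the conjunct $z_i\approx y_i$ when $Q_i$ is $\forall$.

Append a further pair $\forall y_i\exists z_i$ for each subterm of $\nu$ other than $z_1,\dots,z_q$, and for each subformula of $\nu$. For a subterm, a conjunct from $B$ makes $z_i$ its value. For a subformula, a conjunct from $B$ makes $z_i\approx a$ equivalent to its truth. These conjuncts can always be satisfied, because there is an element other than $a$. Finally, replace $\nu$ by $z_i\approx a$, where $z_i$ is its variable. $\Box$

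### Proofs of results from Section 5

*Proof of Lemma 5.1.* Consider the pairs $(\Delta',G')$ that can occur in the derivation of an unfolding. The program $\Delta'$ consists of $\Delta$ and some of the finitely many closed local clauses. Definition 3.3 substitutes only new variables for bound ones, so every atom in $G'$ is a renaming of an atom of the query. Thus $G'$ is a renaming of a subgoal of the query, or of a subgoal of a resolvent of one of its atoms. Up to renaming, the pairs therefore lie in a computable finite set.

Since $\Delta'$ is closed, the free variables of a member of $U(\Delta',G')$ are free in $G'$. Replace the finitely many constraints involved by unnested equivalents. Every subformula of an unfolding is now an unfolding of one of our pairs, or a subformula of one of these constraints. So we can compute a bound $k\ge n$ on the number of its free variables, where the free variables of the query are among $x_1,\dots,x_n$. Renaming bound variables from the outside inwards puts the unfolding in $L_k(\Sigma_0)$, where $\Sigma_0$ consists of the constraint symbols of the query.

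Suppose now that $\mathcal C$ is locally finite and effective. For $j=1,2,\dots$, compute for each pair the equivalence classes of the unfoldings with derivations of height at most $j$. The constructions in Definition 3.3 respect equivalence. Hence, once a stage adds no class for any pair, no later stage does. Local finiteness ensures that such a stage is reached. Keep the satisfiable classes for $(\Delta,G)$ and apply Lemma 3.1. $\Box$

## References

Andréka, H. and Németi, I. (1978). The generalized completeness of Horn predicate-logic as a programming language. *Acta Cybernetica* 4.

Arias, J. and Carro, M. (2020). A theoretical study of (full) tabled constraint logic programming. arXiv:2009.14430.

Barwise, J. (1977). On Moschovakis closure ordinals. *Journal of Symbolic Logic* 42.

Bhaskar, S. and Kruckman, A. (2017). Tameness in least fixed-point logic and McColm's conjecture. arXiv:1708.00148.

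Bonner, A. J., McCarty, L. T. and Vadaparty, K. (1989). Expressing database queries with intuitionistic logic. *Proc. North American Conference on Logic Programming*.

Cathcart Burn, T., Ong, L., Ramsay, S. and Wagner, D. (2021). Initial limit Datalog: a new extensible class of decidable constrained Horn clauses. arXiv:2104.14175.

Chandra, A. K. and Harel, D. (1980). Computable queries for relational data bases. *Journal of Computer and System Sciences* 21.

Dawar, A., Lindell, S. and Weinstein, S. (1996). First order logic, fixed point logic and linear order. *Proc. CSL'95*.

Ferrante, J. and Rackoff, C. (1979). *The Computational Complexity of Logical Theories*. Springer.

Gabbrielli, M. and Levi, G. (1991). Modeling answer constraints in constraint logic programs. *Proc. ICLP*.

García-Díaz, M. and Nieva, S. (2004). Providing declarative semantics for HH extended constraint logic programs. *Proc. PPDP*, 55–66.

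Hodges, W. (1993). *Model Theory*. Cambridge University Press.

Immerman, N. (1982). Upper and lower bounds for first order expressibility. *Journal of Computer and System Sciences* 25.

Jaffar, J. and Lassez, J.-L. (1987). Constraint logic programming. *Proc. POPL*.

Kanellakis, P. C., Kuper, G. M. and Revesz, P. Z. (1995). Constraint query languages. *Journal of Computer and System Sciences* 51.

Kolaitis, P. G. and Vardi, M. Y. (1992). Fixpoint logic vs. infinitary logic in finite-model theory. *Proc. LICS*.

Kuusisto, A. (2014). Team semantics and recursive enumerability. arXiv:1408.4080.

[LNR] Leach, J., Nieva, S. and Rodríguez-Artalejo, M. (2001). Constraint logic programming with hereditary Harrop formulas. *Theory and Practice of Logic Programming* 1(4). arXiv:cs/0404053.

Lipton, J. and Nieva, S. (2007). Higher-order logic programming languages with constraints: a semantics. *Proc. TLCA*.

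Maher, M. J. (1987). Logic semantics for a class of committed-choice programs. *Proc. ICLP*.

Miller, D., Nadathur, G., Pfenning, F. and Scedrov, A. (1991). Uniform proofs as a foundation for logic programming. *Annals of Pure and Applied Logic* 51.

Nieva, S., Sánchez-Hernández, J. and Sáenz-Pérez, F. (2008). Formalizing a constraint deductive database language based on hereditary Harrop formulas with negation. *Proc. FLOPS*.

Schubert, A., Urzyczyn, P. and Zdanowski, K. (2016). On the Mints hierarchy in first-order intuitionistic logic. arXiv:1610.02675.

Šebelík, J. and Štěpánek, P. (1982). Horn clause programs for recursive functions. In *Logic Programming*, Academic Press.
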